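\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{A Sharp Threshold for Conservatively Estimating the Proportion of Relatively Dense Signals Using Null Replicates Under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $p$ test statistics whose Gaussian noise has an unknown and arbitrary correlation matrix, together with $n$ independent replicates of the noise. Each variable is independently a signal with probability $\pi$, and signal values are unrestricted. An estimator is conservative if it is an asymptotic lower confidence bound for $\pi$ throughout this model. Suppose that $\pi=p^{-\gamma}$ with $0<\gamma<1/2$ and that $\log\log p\ll\log n\ll\log p/\log\log p$. We prove that the signal strength at which a conservative estimator can be consistent for every correlation matrix is
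\[
A_*=2\sqrt{\log(1/\pi)/\log n},
\]
including the constant. Above $(1+\epsilon)A_*$, one estimator succeeds without knowing the correlations or the sparsity. Below $(1-\epsilon)A_*$, no conservative estimator can certify a fixed fraction of the signals, even if all correlations are at most $n^{-1/2}$. The results are asymptotic. The estimator is randomized and is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

Signals that are too weak to be identified individually can often still be counted. A lower confidence bound for their proportion $\pi$ is especially useful, because its validity needs no model for the signal values. For independent statistics and relatively dense signals, $\pi=p^{-\gamma}$ with $\gamma<1/2$, the bounds of \citet{MR} are consistent as soon as the signal strength $A$ diverges.

\citet{Jeng} asked what remains of this under arbitrary covariance dependence. The estimators in that paper are calibrated by draws from the joint null distribution, and their guarantees depend on the mean absolute correlation (MAC). When the MAC is large, the guarantee requires $A$ to be about $\sqrt{2\log(1/\pi)}$. This is the strength at which individual signals separate from the noise, so the advantage of counting is lost. \citet{BJ} recover part of it by removing principal factors as in \citet{FHG}. They assume that the correlation matrix is known, and their conditions involve the MAC of the residuals and the estimability of the factors.

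Related work also needs information about the dependence or pays for its strength. \citet{HJ} treat correlations that decay away from the diagonal, and \citet{FH} estimate structured covariance matrices from a sample. The rates of \citet{WYT} and \citet{HZ} deteriorate with a Frobenius norm and with a loss of effective sample size, respectively. In a typical study, however, the dependence has no known structure and is seen only through $n\ll p$ observations. It is natural to ask how much these observations are worth.

We answer this question for Gaussian noise, randomly located signals with $\gamma<1/2$, and $n$ null replicates with $\log\log p\ll\log n\ll\log p/\log\log p$. Among lower bounds that are valid for all correlation matrices and all signal values, the worst-case critical strength is
\begin{equation}\label{eq:Astar}
A_*=2\sqrt{\log(1/\pi)/\log n}.
\end{equation}
Thus replicates reduce the squared strength required by \citet{Jeng} by the factor $(\log n)/2$, whatever the MAC. They do so although $n=p^{o(1)}$ is far too small to estimate the correlation matrix in operator norm. No method does better. In particular, dependence still has a cost on a scale that phase diagrams in units of $\sqrt{\log p}$ do not resolve.

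The starting point is the Hermite expansion of the histogram of correlated normal variables \citep{Efron,Sch,AS}, which \citet{SS} used to separate correlation from signal. We determine how many of its terms cannot be controlled with $n$ replicates. The upper bound rests on a decorrelation algorithm that works for every correlation matrix, and on an estimate of the remaining null fluctuation from a subsample too small to reveal the signals. The lower bound uses a factor model whose loadings have a random polynomial density.

Section~\ref{sec:method} states the results and constructs the estimator. Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Method and Theory}\label{sec:method}

Let $W,W^{(1)},\dots,W^{(n)}$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma$ is an unknown, possibly singular, correlation matrix. We observe the replicates $W^{(1)},\dots,W^{(n)}$ and
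\begin{equation}\label{eq:model}
Z_j=(1-\theta_j)W_j+\theta_jV_j,\qquad j=1,\dots,p.
\end{equation}
The vector $V$ of signal values is arbitrary and may depend on all the noise vectors. The labels $\theta_j$ are i.i.d.\ Bernoulli$(\pi)$ and independent of everything else. The \emph{shift model} is the case $V_j=W_j+A$. Replicates arise, for example, from $n+1$ Gaussian observations with unit variances: $Z$ is the scaled sample mean and the $W^{(a)}$ are orthonormal contrasts.

Estimators may use independent randomization. We call $\hat\pi$ \emph{conservative at level $\alpha$} if
\[
\limsup_{p\to\infty}\ \sup_{\Sigma,\ \pi\in[0,1],\ V}P(\hat\pi>\pi)\le\alpha .
\]
This is the lower bound property of \citet{MR} and \citet{Jeng}, in asymptotic form and for random labels. We write $a\ll b$ for $a/b\to0$.

\subsection{Joint effect of sample size and sparsity}

The first theorem gives the upper bound.

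\begin{theorem}\label{thm:upper}
Consider model (\ref{eq:model}) with
\begin{equation}\label{eq:range}
\log\log p\ll\log n\ll\log p/\log\log p .
\end{equation}
Fix $\epsilon\in(0,1/4)$. The estimator $\hat\pi$ of Section~\ref{sec:est}, which uses only the data and $\epsilon$, is conservative at level $0$. Moreover, if $\pi=p^{-\gamma}$ with fixed $\gamma\in[\epsilon,1/2-\epsilon]$ and
\begin{equation}\label{eq:strong}
p^{-1}\sum_{j=1}^pP\{|V_j|\le(1+\epsilon)A_*\}\to0,
\end{equation}
then $\hat\pi/\pi\to1$ in probability along every sequence of correlation matrices.
\end{theorem}

Since $A_*\to\infty$, condition (\ref{eq:strong}) holds in the shift model when $A\ge(1+2\epsilon)A_*$. The next theorem shows that the constant cannot be improved.

\begin{theorem}\label{thm:lower}
Suppose $\log\log p\ll\log n\ll\log p$. Fix $\gamma,\epsilon\in(0,1)$, and let $\pi=p^{-\gamma}$ and $0\le A\le(1-\epsilon)A_*$. For every estimator $\hat\pi$ that is conservative at level $\alpha$, there are correlation matrices with $\max_{i\ne j}|\Sigma_{ij}|\le n^{-1/2}$ such that, in the shift model,
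\[
\limsup_{p\to\infty}P(\hat\pi>\epsilon\pi)\le\alpha .
\]
\end{theorem}

The two theorems give a sample size formula. Suppose $\gamma<1/2$ and $\log\log p\ll A^2\ll\log p/\log\log p$. Then conservative estimation that is consistent in the shift model for all $\Sigma$ requires
\[
n=\pi^{-(4+o(1))/A^2}
\]
replicates, and this many suffice. Also, replicates can be ignored, so Theorem~\ref{thm:lower} shows that the condition $A\to\infty$ of the independent case is insufficient for every $n=p^{o(1)}$.

\subsection{The role of polynomial degree}

Let $\phi$ be the standard normal density and $\|\cdot\|_r$ the norm of $L^r(\phi)$. Let $\He_l$ be the monic Hermite polynomials and $h_l=\He_l/\sqrt{l!}$.

Informally, dependence can move the $l$th Hermite coefficient of the null histogram by about $n^{-l/2}$ without being noticed. This exceeds $\pi$ for $l$ up to $k_*=2\log(1/\pi)/\log n$, and $A_*=\sqrt{2k_*}$. The following lemma converts degree into signal strength in both directions.

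\begin{lemma}\label{lem:poly}
Fix $\delta\in(0,1)$ and let $k\to\infty$. There are constants $c,C>0$ for which the following hold.

(a) There is a smooth $f$, orthogonal in $L^2(\phi)$ to all polynomials of degree less than $k$, with
\[
|f|\le1,\quad |f'|+|f''|\le C,\quad \|f\|_2+\|f'\|_2\le e^{-ck},\quad \inf_{|x|\ge(1+3\delta)\sqrt{2k}}f(x)\to1 .
\]

(b) If $k$ is even and $0\le a\le(1-\delta)\sqrt{2k}$, there is a polynomial $Q=\sum_{l<k}c_l\He_l$ with $|c_l|\le k^{Ck}$, $c_0\to1$, and $Q(z)\le e^{az-a^2/2}$ for all real $z$.
\end{lemma}

Both parts use classical approximation theory. Part (a) is dual to the restricted range inequality of \citet{MS}. Part (b) uses one-sided approximation at Gauss nodes; see \citet{BD}.

\subsection{An estimator that attains the threshold}\label{sec:est}

Write $L=\log p$ and $\delta=\epsilon^2/100$. We first construct an estimator for a trial exponent $\gamma_0\in[\epsilon,1/2-\epsilon]$. Put
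\[
k=\left\lceil\frac{(2\gamma_0+8\delta)L}{\log n}\right\rceil,\qquad m=p^{2\gamma_0-\delta},\qquad \kappa=p^{-2\gamma_0-7\delta},\qquad N=\lfloor n/4\rfloor,
\]
and let $f=\sum_{l\ge k}f_lh_l$ be given by Lemma~\ref{lem:poly}(a). Condition (\ref{eq:range}) implies that $n$ exceeds every fixed power of $L$, and that
\begin{equation}\label{eq:orders}
n=p^{o(1)},\qquad L^{O(k)}=p^{o(1)},\qquad \log L\ll k\ll L,\qquad n^k=p^{2\gamma_0+8\delta+o(1)}\le p^{1-\delta}.
\end{equation}

\medskip\noindent\underline{Step 1: decorrelation.}
The first half of the replicates is used as follows. For matrices, $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{lem:decor}
Under (\ref{eq:range}), an algorithm using at most $n/2$ replicates returns a $p\times p$ matrix $M$ and a set $J\subset\{1,\dots,p\}$ with the following properties, with probability tending to one uniformly in $\Sigma$. First,
\[
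|J|\ge(1-2/L)p,\qquad \|M\|\le2L,\qquad \mathrm{rank}(I-M)\le n^k .
\]
Second, $\Gamma=M\Sigma M^T$ satisfies, for every $j\in J$,
\[
\Gamma_{jj}\le1+2/L,\qquad p^{-1}\sum_{i\in J}\Gamma_{ij}^{2k}\le(2L^4/\sqrt n)^{2k}.
\]
\end{lemma}

Thus a correction of low rank reduces any dependence, measured by a high moment in place of the MAC, almost to the noise level $n^{-1/2}$ of a sample correlation.

\medskip\noindent\underline{Step 2: counting.}
Let $\hat\Gamma_{jj}$ be the average of $(MW^{(a)})_j^2$ over $N$ new replicates. Put $\omega=(1+3/L)^{-1/2}$ and $s_j=(1-\omega^2\hat\Gamma_{jj})_+^{1/2}$. Let $[Z]$ be $Z$ with its entries clipped to $[-L,L]$. With independent standard normal $\xi_j$, define
\[
R_j=\omega(M[Z])_j+s_j\xi_j,\qquad j\in J.
\]
The sum $\sum_{j\in J}f(R_j)$ gains about one for each strong signal. Its null fluctuation is still too large, because of the component $g=\sum_{k\le l<2k}f_lh_l$.

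\medskip\noindent\underline{Step 3: estimating the null fluctuation.}
For $N$ further replicates, put $U_j^{(a)}=\omega(MW^{(a)})_j+s_j\xi_j^{(a)}$ with new standard normal $\xi_j^{(a)}$. Let $\lambda=L^{-3}$ and
\[
\hat x_j=\lambda\,(R_j,U_j^{(1)},\dots,U_j^{(N)})+\sqrt{1-\lambda^2}\,\xi_j',\qquad \tilde g=\sum_{k\le l<2k}\lambda^{-l}f_lh_l,
\]
where the $\xi_j'$ are independent standard normal vectors with coordinates $0,\dots,N$.

Let $\mathcal H$ be the $L^2$ space of the uniform distribution on the unit sphere of $\mathbb R^{N+1}$. Define $\psi_x\in\mathcal H$ by $\psi_x(y)=\tilde g(\ip xy)$, and put $\Psi=\{\psi_x:|x|\le2\sqrt N\}$ and
\begin{equation}\label{eq:C}
\mathcal C=\Big\{p^{-1}\sum_{j\in J}\psi_j':\ \psi_j'\in\Psi,\ \ p^{-2}\sum_{i,j\in J}\ip{\psi_i'}{\psi_j'}^2\le\kappa\Big\}.
\end{equation}
Draw a uniformly distributed orthogonal matrix $O$, and form $\mathcal S\subset J$ by keeping each index independently with probability $m/p$. Let $\hat T$ be a point of the compact set $\mathcal C$ nearest to $m^{-1}\sum_{j\in\mathcal S}\psi_{O\hat x_j}$, or zero if $\mathcal C$ is empty. Set $\hat\beta=\hat T(Oe_0)$, where $e_0$ is the unit vector of coordinate $0$.

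When $\pi\le p^{-\gamma_0}$, the subsample has far fewer than $\pi^{-2}$ members, so signals hardly change its law. Nevertheless, the projection on $\mathcal C$ makes the error of $\hat\beta$ much smaller than $m^{-1/2}$.

\medskip\noindent\underline{Step 4: the estimator.}
Put $D=p^{-1}\sum_{j\in J}f(R_j)-\hat\beta$ and
\[
\hat\pi_{\gamma_0}=(1-1/L)\min\{p^{-\gamma_0},\ (D-p^{-\gamma_0-\delta/3})_+\}.
\]
Finally, $\hat\pi$ is the maximum of $\hat\pi_{\gamma_0}$ over the finite grid $\gamma_0=\epsilon+i\delta/4\le1/2-\epsilon$, $i=0,1,\dots$.

\section{Conclusion and Discussion}\label{sec:disc}

For randomly located, relatively dense signals in Gaussian noise, and for $n$ in the range (\ref{eq:range}), the strength $A_*$ is the exact worst-case threshold for conservative and consistent estimation of the signal proportion. The least favorable matrices have very small correlations. Strong dependence can be learned and removed, whereas dependence just below the resolution of the replicates can imitate signals.

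The results have several limits. The upper bound uses random labels, for validity as well as for consistency. The lower bound uses validity under arbitrary signal values, and the threshold may be lower if validity is required only for Gaussian shifts. We have not determined the constant for polylogarithmic or polynomial $n$. The tuning constants are chosen for the proofs and are unsuitable at realistic sample sizes, so we report no numerical study.

Step 3 involves a high-dimensional search. If $f$ is taken from Lemma~\ref{lem:poly}(a) with $2k$ in place of $k$, then $g=0$, this step disappears, and the same proof gives Theorem~\ref{thm:upper} with $\sqrt2A_*$ in place of $A_*$. We do not know whether an efficient algorithm can remove the factor $\sqrt2$.

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:upper} and its lemmas, then Theorem~\ref{thm:lower}, and finally Lemma~\ref{lem:poly}. Positive constants $c,C$ may change between occurrences, and $p$ is large. We use (\ref{eq:orders}) without further comment.

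\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\gamma_0$. If $\pi>p^{-\gamma_0}$, then $\hat\pi_{\gamma_0}\le\pi$ by definition. We therefore assume $\pi\le p^{-\gamma_0}$. ``With high probability'' means with probability tending to one, uniformly in such $\pi$, in $\Sigma$ and in $V$.

Put $\zeta=L/\sqrt n$. With high probability, the conclusions of Lemma~\ref{lem:decor} hold and $\max_{j\in J}|\hat\Gamma_{jj}-\Gamma_{jj}|\le\zeta$. We condition on the replicates that determine $M$, $J$ and $\hat\Gamma$, and work on this event. The variables $U_j=\omega(MW)_j+s_j\xi_j$, $j\in J$, are then centered and jointly Gaussian, with
\[
|\mathsf{Var}(U_j)-1|\le\zeta,\qquad |\mathsf{Cov}(U_i,U_j)|\le|\Gamma_{ij}|\quad(i\ne j),
\]
and
\begin{equation}\label{eq:moment}
p^{-2}\sum_{i,j\in J}(|\Gamma_{ij}|+\zeta)^{2k}\le n^{-k}p^{o(1)} .
\end{equation}
Let $\Delta=[V]-[W]$, so that $|\Delta_j|\le2L$, and let $\circ$ denote the entrywise product. Since $[W]=W$ with high probability, we may take $R=U+\omega M(\theta\circ\Delta)$ on $J$.

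\medskip\noindent\emph{Contribution of the signals.}
Let $B=I-M$ and $u=\omega B(\theta\circ\Delta)$, so that $R_j=U_j+\omega\theta_j\Delta_j-u_j$. We have $\|B\|\le3L$ and $\|B\|_F^2\le9L^2n^k$. The labels are independent of $\Delta$, and hence
\[
\E|u|^2\le\pi^2\E|B\Delta|^2+4L^2\pi\|B\|_F^2\le\pi p^{1-\delta+o(1)} .
\]
Since $f'$ and $f''$ are bounded,
\[
f(R_j)-f(U_j)=\theta_jf(U_j+\omega\Delta_j)-\theta_jf(U_j)-f'(U_j)u_j+O(u_j^2+\theta_j|u_j|).
\]
By Cauchy--Schwarz, the sum over $J$ of the last term has mean at most $\pi p^{1-\delta/2+o(1)}$.

The density of $U_j$ relative to $\phi$ is bounded in $L^2(\phi)$. Lemma~\ref{lem:poly}(a) therefore gives $\E|f(U_j)|+\E f'(U_j)^2\le Ce^{-ck}$. With $v_j=f'(U_j)1\{j\in J\}$,
\[
\E|\ip vu|\le\E\sum_i\theta_i|\Delta_i||(B^Tv)_i|\le2L\pi\sqrt p\,\|B\|\,\E|v|\le C\pi pL^2e^{-ck/2}.
\]
Because $k\gg\log L$, Markov's inequality shows that, with high probability,
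\begin{equation}\label{eq:signal}
\Big|p^{-1}\sum_{j\in J}\{f(R_j)-f(U_j)-\theta_jf(U_j+\omega\Delta_j)\}\Big|\le\pi/L .
\end{equation}

\medskip\noindent\emph{Degrees at least $2k$.}
We use the following bound.

\begin{lemma}\label{lem:gauss}
Let $F\in L^8(\phi)$ be orthogonal to all polynomials of degree less than $a$. Let $X\sim N_r(0,I+E)$, where $r\in\{2,4\}$ and $|E_{ii}|\le1/2$. With $e=\max_{i,j}|E_{ij}|$,
\[
\Big|\E\prod_{i=1}^rF(X_i)\Big|\le C\|F\|_8^r(8e)^{ra/2}.
\]
\end{lemma}

Gaussian hypercontractivity gives $\|P\|_8\le7^k\|P\|_2$ for polynomials $P$ of degree at most $2k$. So $\|f-g\|_8$ and $\|\tilde g\|_8$ are at most $p^{o(1)}$. Apply the lemma with $F=f-g$, $r=2$ and $a=2k$, and use (\ref{eq:moment}). The diagonal terms contribute $p^{-1+o(1)}$, so
\begin{equation}\label{eq:high}
\E\Big\{p^{-1}\sum_{j\in J}(f-g)(U_j)\Big\}^2\le n^{-k}p^{o(1)}.
\end{equation}

\medskip\noindent\emph{Degrees from $k$ to $2k-1$.}
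Define $x_j$ as $\hat x_j$, but with $U_j$ in place of $R_j$. Let $\hat\beta^0$ be the output of Step 3 applied to the $x_j$. For independent uniform unit vectors $y,y'$,
\[
\E\ip{\psi_{x_i}}{\psi_{x_j}}^2=\E\big[\tilde g(\ip{x_i}y)\,\tilde g(\ip{x_j}y)\,\tilde g(\ip{x_i}{y'})\,\tilde g(\ip{x_j}{y'})\big].
\]
Given $y,y'$, and for $i\ne j$, Lemma~\ref{lem:gauss} applies with $r=4$, $a=k$ and $e\le|\Gamma_{ij}|+\zeta+2|\ip y{y'}|$. Since $\E\ip y{y'}^{2k}\le(2k/N)^k$, we obtain
\[
\E\,p^{-2}\sum_{i,j\in J}\ip{\psi_{x_i}}{\psi_{x_j}}^2\le(n^{-k}+p^{-1})p^{o(1)}=o(\kappa).
\]
Also $\max_j|x_j|\le2\sqrt N$ with high probability. Rotation changes neither quantity, so with high probability the family $(\psi_{Ox_j})$ satisfies the constraints in (\ref{eq:C}). The next lemma refines the usual bound for least squares over a convex hull \citep{JN}.

\begin{lemma}\label{lem:mean}
Let $\Psi$ be a compact subset of a Hilbert space, with norms at most $b$ and a $p^{-2}$-net of size at most $e^H$, where $b,H\ge1$. Suppose that $m\le p$, $m\kappa\le1$, and $(\psi_j)_{j\in J}$ satisfies the constraints in (\ref{eq:C}). Put $T=p^{-1}\sum_{j\in J}\psi_j$. With $\mathcal S$ as in Step 3, a point $\hat T$ of $\mathcal C$ nearest to $m^{-1}\sum_{j\in\mathcal S}\psi_j$ satisfies
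\[
\E\|\hat T-T\|^2\le Cb\sqrt H\,m^{-1}\{(m\kappa)^{1/4}+p^{-1}\}.
\]
\end{lemma}

The monomial coefficients of $\tilde g$ are at most $L^{O(k)}$, and $\E_y\ip xy^{2l}\le(8l)^l$ when $|x|\le2\sqrt N$. Hence we may take $b=p^{o(1)}$. The map $x\mapsto\psi_x$ is $p^{O(1)}$-Lipschitz on this ball, so we may take $H=O(NL)=p^{o(1)}$. As $m\kappa=p^{-8\delta}$, the bound in the lemma is $p^{-2\gamma_0-\delta+o(1)}$.

We turn this into a bound at one point by the invariance used in rotation tests \citep{Lang}. The matrix with rows $x_j$ has i.i.d.\ centered Gaussian columns. The law of $(Ox_j)_j$ given $O$ thus does not depend on $O$. It follows that $Oe_0$ is uniform and independent of $(Ox_j)_j$ and $\mathcal S$. Given these, the second moment of
\[
(\hat T-T)(Oe_0)=\hat\beta^0-p^{-1}\sum_{j\in J}\tilde g(x_{j0})
\]
is $\|\hat T-T\|^2$. Given $U$, the variables $\tilde g(x_{j0})$ are independent with means $g(U_j)$. So $p^{-1}\sum_{j\in J}\{\tilde g(x_{j0})-g(U_j)\}$ has second moment at most $p^{-1+o(1)}$. Therefore, with high probability,
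\begin{equation}\label{eq:middle}
\Big|\hat\beta^0-p^{-1}\sum_{j\in J}g(U_j)\Big|\le p^{-\gamma_0-2\delta/5}.
\end{equation}
To pass from $\hat\beta^0$ to $\hat\beta$ we need one more lemma.

\begin{lemma}\label{lem:tv}
Let $\Lambda$ be an $s\times p$ matrix with $\|\Lambda\|\le5/L$, and let $\xi\sim N_s(0,I)$ be independent of $\theta$. If $\pi^2(s+|\Lambda\mathbf 1|^2)\to0$, then the total variation distance between the laws of $\xi+\Lambda\theta$ and $\xi$ tends to zero.
\end{lemma}

Condition on everything except $\theta$ and the coordinates $\xi'_{j0}$. Let $\Lambda$ consist of the rows in $\mathcal S$ of $\lambda\omega(1-\lambda^2)^{-1/2}M\,\mathrm{diag}(\Delta)$, a matrix of norm at most $5/L$. Averaging over $\mathcal S$ gives
\[
\E\,\pi^2(|\mathcal S|+|\Lambda\mathbf 1|^2)\le2\pi^2m\le2p^{-\delta}.
\]
By the lemma, with high probability the conditional laws of $(\hat x_j)_{j\in\mathcal S}$ and $(x_j)_{j\in\mathcal S}$ differ by $o(1)$ in total variation. The conditioning fixes $\sum_jg(U_j)$. Hence (\ref{eq:middle}) also holds with high probability for $\hat\beta$.

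\medskip\noindent\emph{Conclusion.}
Combining (\ref{eq:signal}), (\ref{eq:high}) and (\ref{eq:middle}), with high probability
\begin{equation}\label{eq:main}
\Big|D-p^{-1}\sum_{j\in J}\theta_jf(U_j+\omega\Delta_j)\Big|\le\frac\pi L+\frac12p^{-\gamma_0-\delta/3}.
\end{equation}
Now $f\le1$ and $p^{-1}\sum_j\theta_j=\pi+O_P(p^{-1/2})$. Thus $D\le(1+1/L)\pi+p^{-\gamma_0-\delta/3}$, and so $\hat\pi_{\gamma_0}\le\pi$, with high probability. The grid is finite, so $\hat\pi$ is conservative at level $0$.

For consistency, choose a grid point with $\gamma_0\le\gamma\le\gamma_0+\delta/4$. By the choice of $\delta$,
\[
(1+3\delta)\sqrt{2k}\le(1+\epsilon/2)A_* .
\]
By (\ref{eq:strong}) and Markov's inequality, all but $o_P(p)$ indices satisfy $j\in J$, $|V_j|>(1+\epsilon)A_*$ and $|U_j|+|W_j|\le k^{1/4}$. Since $k^{1/4}\ll A_*\ll L$, we have $f(U_j+\omega\Delta_j)=1-o(1)$ uniformly over these indices. This set of indices is independent of $\theta$, so it contains all but $o_P(\pi p)$ of the signals. Then (\ref{eq:main}) gives $D/\pi\to1$, and hence $\hat\pi_{\gamma_0}/\pi\to1$, in probability. Since $\hat\pi_{\gamma_0}\le\hat\pi\le\pi$ with high probability, the theorem follows.

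\subsection{Proof of Lemma~\ref{lem:gauss}}

If $e\ge1/8$, use H\"older's inequality and $\E F(X_i)^4\le C\|F\|_8^4$. The case $e=0$ is trivial.

Otherwise let $\varrho^2=8e$, so that $\|E/\varrho^2\|\le1/2$. The density of $N(0,I+E/\varrho^2)$ relative to $N(0,I)$ has squared $L^2$ norm $\det(I-E^2/\varrho^4)^{-1/2}\le C$. The relative density of $N(0,I+E)$ is obtained from it by the Ornstein--Uhlenbeck operator, which multiplies the Hermite component of degree $l$ by $\varrho^l$. The function $\prod_iF(x_i)$ has only components of degree at least $ra$. Cauchy--Schwarz gives the bound $C\varrho^{ra}\|F\|_2^r$.

\subsection{Proof of Lemma~\ref{lem:mean}}

Let $\bar T=m^{-1}\sum_{j\in\mathcal S}\psi_j$. Since $T\in\mathcal C$, we have $\|\hat T-T\|^2\le2\ip{\bar T-T}{\hat T-T}$. Symmetrization with independent random signs $\varepsilon_j$ gives
\[
\E\|\hat T-T\|^2\le\frac8m\,\E\sup_{T'\in\mathcal C}\Big|\sum_{j\in\mathcal S}\varepsilon_j\ip{\psi_j}{T'}\Big|.
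\]
Put $v(\psi)=\sum_{j\in\mathcal S}\ip{\psi_j}\psi^2$. Let $Y$ be the maximum over the net of $|\sum_{j\in\mathcal S}\varepsilon_j\ip{\psi_j}\psi|/\sqrt{v(\psi)}$, with $0/0=0$. Hoeffding's inequality gives $\E(Y\mid\mathcal S)\le C\sqrt H$. For every $\psi\in\Psi$,
\[
\Big|\sum_{j\in\mathcal S}\varepsilon_j\ip{\psi_j}\psi\Big|\le Y\sqrt{v(\psi)}+(1+Y)b/p .
\]
Average this over the terms of $T'=p^{-1}\sum_i\psi'_i$. Cauchy--Schwarz, applied first to the average and then to the Hilbert--Schmidt inner product, gives
\[
\Big(p^{-1}\sum_i\sqrt{v(\psi_i')}\Big)^2\le\Big\langle p^{-1}\sum_i\psi_i'\otimes\psi_i',\ \sum_{j\in\mathcal S}\psi_j\otimes\psi_j\Big\rangle\le\Big(\kappa\sum_{j,j'\in\mathcal S}\ip{\psi_j}{\psi_{j'}}^2\Big)^{1/2}.
\]
The last double sum has mean at most $m^2\kappa+mb^4\le2mb^4$. Jensen's inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:tv}}

The shift $\pi\Lambda\mathbf 1$ has vanishing length, so we may replace $\theta$ by $\bar\theta=\theta-\pi\mathbf 1$. We use a truncated second moment, as in \citet{Ing}. Let $K=\Lambda^T\Lambda$.

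The rows of $K$ have length at most $25/L^2$, so Hoeffding's inequality gives $\max_i|(K\bar\theta)_i|\le1$ with probability tending to one. Also $\E\,\pi|K\bar\theta|^2\le\pi^2\|K\|_F^2\le\pi^2s\to0$. Hence there is a set $\mathcal G$ of label vectors, with probability tending to one, on which $\max_i|(K\bar\theta)_i|\le1$ and $\pi|K\bar\theta|^2=o(1)$ uniformly.

Restrict the mixture to $\mathcal G$. Its density relative to the law of $\xi$ has mean $1-o(1)$. For $|t|\le1$ we have $\E e^{t\bar\theta_i}\le e^{\pi t^2}$. With an independent copy $\theta'$, the second moment of this density is therefore at most
\[
\E\big[1_{\mathcal G}(\theta')e^{\bar\theta^TK\bar\theta'}\big]\le\E\big[1_{\mathcal G}(\theta')e^{\pi|K\bar\theta'|^2}\big]\le1+o(1).
\]
So the density tends to one in $L^2$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:decor}}

The proof is an energy argument in the spirit of \citet{FK}. Put $q=2k$, $n_0=\lfloor\sqrt n/L^3\rfloor$ and $\rho_*=L/n_0$. We start from $M=I$ and run at most $L^2n_0$ rounds. Throughout, $\Gamma=M\Sigma M^T$ refers to the current $M$. A \emph{batch} is the average $S$ of $(MW^{(a)})(MW^{(a)})^T$ over $n_0$ unused replicates. Let $K^{(r)}$ be the entrywise product of $r$ batches. It has rank at most $n_0^r$, and given the past, $\E K^{(r)}_{ij}=\Gamma_{ij}^r$.

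\medskip\noindent\emph{Two moment bounds.}
For an index set $I$, write $d_I(j)=p^{-1}\sum_{i\in I}\Gamma_{ij}^q$. Suppose that
\begin{equation}\label{eq:inv}
\Gamma_{jj}\le2\quad\text{and}\quad d_I(j)\le\rho^q\quad\text{for all }j\in I,\qquad\text{where }\rho_*\le\rho\le2.
\end{equation}
Fix $j\in I$. The Gaussian fourth moment formula gives $\E S_{ij}S_{i'j}=a_{ii'}+b_{ii'}$, where
\[
a_{ii'}=\Gamma_{ij}\Gamma_{i'j},\qquad b_{ii'}=(\Gamma_{jj}\Gamma_{ii'}+\Gamma_{ij}\Gamma_{i'j})/n_0 .
\]
Give mass $p^{-2}$ to each pair in $I^2$. In $L^q$ of this measure, the norms of $\Gamma$, $a$ and $b$ are at most $\rho$, $\rho^2$ and $4\rho/n_0\le4\rho^2/L$, respectively. The binomial theorem, H\"older's inequality and $q\ll L$ give
\begin{align}
\mathsf{Var}\Big(p^{-1}\sum_{i\in I}K^{(q)}_{ij}\Big)&\le\rho^{2q}\{(1+4/L)^q-1\}=o(\rho^{2q}),\label{eq:var}\\
\E\,p^{-2}\sum_{i,i'\in I}K^{(q-1)}_{ij}K^{(q-1)}_{i'j}\Gamma_{ii'}&\le\rho^{2q-1}(1+4/L)^{q-1}\le2\rho^{2q-1}.\label{eq:second}
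\end{align}
By (\ref{eq:var}), the median of $2\lceil L\rceil+1$ independent copies of $p^{-1}\sum_{i\in I}K^{(q)}_{ij}$ estimates $d_I(j)$ to within $\rho^q/8$. The probability of failure is smaller than every power of $1/p$. The same is true of the probability that a diagonal entry of a batch has relative error above $1/(4L)$. So with probability $1-o(1)$, all estimates below are accurate in this sense. We analyze the algorithm up to its first inaccurate estimate.

\medskip\noindent\emph{One round.}
\begin{enumerate}
\item Draw a batch and let $J_0=\{j:S_{jj}\le1+1/L\}$. Then $\Gamma_{jj}\le1+2/L$ on $J_0$ and $\Gamma_{jj}\ge1+1/(2L)$ off $J_0$. If $|J_0^c|>p/L$, replace the rows of $M$ in $J_0^c$ by those of the identity matrix and end the round. This reset lowers $\mathrm{tr}\,\Gamma$ by at least $p/(2L^2)$.

\item Otherwise let $\rho_t^q=2^{1-t}$, and let $t_*=O(L)$ be the first integer $t\ge0$ with $\rho_t\le\rho_*$. The pair $(J_0,\rho_0)$ satisfies (\ref{eq:inv}), because $(1+2/L)^q\le2$. For $t=0,\dots,t_*-1$, obtain $J_{t+1}$ from $J_t$ by deleting each $j$ whose estimate of $d_{J_t}(j)$ exceeds $3\rho_t^q/8$. Deleted indices have $d_{J_t}(j)\ge\rho_t^q/4$. As $q$ is even, retained indices have $d_{J_{t+1}}(j)\le d_{J_t}(j)\le\rho_{t+1}^q$.

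\item If $|J_0\setminus J_{t_*}|\le p/L$, stop and return $M$ and $J=J_{t_*}$.

\item Otherwise choose $t$ such that $F=J_t\setminus J_{t+1}$ has at least $p/(Lt_*)$ elements. From new batches, let $K$ equal $p^{-1}K^{(q-1)}$ on $F\times J_t$ and zero elsewhere. Let $P$ be the orthogonal projection on the range of $K$. Replace $M$ by $M-PM$.
\end{enumerate}
Let $X=M\Sigma^{1/2}$ before the last operation. That operation lowers $\mathrm{tr}\,\Gamma$ by $\|PX\|_F^2$. By the choice of $F$ and by (\ref{eq:second}),
\[
\E\ip{PX}{KX}=\E\ip X{KX}=\sum_{j\in F}d_{J_t}(j)\ge|F|\rho_t^q/4,\qquad \E\|KX\|_F^2\le2|F|\rho_t^{2q-1}.
\]
Cauchy--Schwarz now gives
\[
\E\|PX\|_F^2\ge|F|\rho_t/32\ge cp/(Ln_0).
\]

\medskip\noindent\emph{Termination.}
The trace starts at $p$, never increases, and is nonnegative. Each round that does not stop lowers it by at least $cp/(Ln_0)$ in conditional mean. The expected number of such rounds is thus at most $CLn_0$. By Markov's inequality, the algorithm stops within $L^2n_0$ rounds with probability $1-o(1)$. If it does not, the output is arbitrary.

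A round uses $O(t_*Lqn_0)=o(L^3n_0)$ replicates, so the total is at most $L^5n_0^2\le n/2$. There are at most $2L^2$ resets, and each adds at most one to $\|M\|^2$. Projections do not increase $\|M\|$. Hence $\|M\|\le2L$. Resets do not increase $\mathrm{rank}(I-M)$, and each projection adds at most $n_0^{q-1}$ to it. So this rank is at most $L^2n_0^q\le n^k$. The remaining claims follow from the stopping rule and $\rho_*\le2L^4/\sqrt n$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a prior on $\Sigma$ under which the shift model cannot be distinguished from a model with signal proportion $\epsilon\pi$. Put
\[
\eta=\epsilon/8,\quad \rho=1/L,\quad \sigma^2=1-\rho,\quad d=(n+1)\lceil L\rceil^2,\quad k=2\left\lfloor\frac{(1-\epsilon)\log(1/\pi)}{\log n}\right\rfloor .
\]
Then $1\ll k\ll L$, $L^{O(k)}=p^{o(1)}$, $d=p^{o(1)}$ and
\begin{equation}\label{eq:small}
\pi d^{k/2}\le\pi^\epsilon p^{o(1)}.
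\end{equation}
Also $a=A/\sigma$ is at most $(\sqrt{1-\epsilon}+o(1))\sqrt{2k}$. Let $Q=\sum_{l<k}c_l\He_l$ be given by Lemma~\ref{lem:poly}(b), so that $Q\le\ell$, where $\ell(z)=e^{az-a^2/2}$.

\medskip\noindent\emph{The prior.}
Let $dv$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Let $\Xi_l$ be independent tensors of order $l$ with i.i.d.\ standard normal entries. Define
\[
F(v)=d^{-1}\sum_{l=1}^{2k}\Big\{\ip{\Xi_l}{v^{\otimes l}}-\int\ip{\Xi_l}{v'^{\otimes l}}\,dv'\Big\}.
\]
Since $\|v^{\otimes l}-v'^{\otimes l}\|_F\le\sqrt l\,|v-v'|$, the Sudakov--Fernique inequality gives $\E\sup|F|\le Ck^{3/2}d^{-1/2}\to0$. Draw $v_1,\dots,v_p$ independently from $(1+F)\,dv$, or from $dv$ if $\sup|F|>1$. Set
\[
\Sigma_{ij}=\rho\ip{v_i}{v_j}+\sigma^21\{i=j\}.
\]
This is a correlation matrix. The density of the $v_j$ is at most $2$, so with probability tending to one, $\max_{i\ne j}|\Sigma_{ij}|\le C\rho\sqrt{L/d}\le n^{-1/2}$.

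Let $G$ be an $(n+1)\times d$ standard Gaussian matrix with rows $0,\dots,n$, and put $u(v)=\sqrt\rho\,Gv$. We can represent $(W_j,W_j^{(1)},\dots,W_j^{(n)})$ as $u(v_j)$ plus independent $N(0,\sigma^2I)$ noise, whose density we denote by $\phi_\sigma$. Given $(F,G)$, these vectors are i.i.d.\ with density
\[
P_F(x)=\int(1+F)\,\phi_\sigma(x-u)\,dv,\qquad x=(z,w)\in\mathbb R\times\mathbb R^n.
\]
Write $z'=(z-u_0)/\sigma$. In the shift model, the observed vectors are conditionally i.i.d.\ with density
\[
P_F^A(x)=\int(1+F)\{1-\pi+\pi\ell(z')\}\,\phi_\sigma(x-u)\,dv .
\]

\medskip\noindent\emph{A perturbation that imitates the signals.}
Let $\Pi$ be the projection on the row space of $G$, and put $\Omega=(\rho GG^T)^{-1}$. Define $t=|\Pi v|^2=u^T\Omega u$ and $\chi=(1-t)^k$. Under $dv$, the vector $u$ has density $h\propto(1-t)_+^\beta$, where $\beta=(d-n-3)/2$. Define a function of $v$, through $u$, by
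\[
\varphi=h^{-1}\sum_{l=1}^{k-1}c_l\,(-\sigma\partial_{u_0})^l(h\chi).
\]
The function $h\chi$ is $k$ times continuously differentiable and has compact support. Integration by parts gives
\begin{equation}\label{eq:parts}
\int\varphi\,\phi_\sigma(x-u)\,dv=\int\chi\,\{Q(z')-c_0\}\,\phi_\sigma(x-u)\,dv .
\end{equation}
The right side integrates to zero in $z$. So $\varphi$ has mean zero, and adding it to $F$ does not change the marginal density of $w$.

We next show that the prior hides this perturbation. For a polynomial in $v$, let $\|\cdot\|_*$ be the infimum of $\sum_l\|T_l\|_F$ over its representations $\sum_l\ip{T_l}{v^{\otimes l}}$. This norm is submultiplicative, and $\|1-t\|_*\le1+\sqrt{n+1}$.

We have $(\Omega u)_0=\ip bv$ for a vector $b$ with $|b|^2=\Omega_{00}$. The variable $1/(\rho\Omega_{00})$ is $\chi^2_{d-n}$, so $\Omega_{00}\le2L/d$ with probability tending to one. Since $\beta+k\le d$, repeated differentiation writes $h^{-1}\partial_{u_0}^l(h\chi)$ as a combination of the polynomials
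\[
(d\ip bv)^{l-2i}\,(d\Omega_{00})^i\,(1-t)^{k-l+i},\qquad 0\le i\le l/2,
\]
with coefficients at most $2^ll!$ in absolute value. Each polynomial has $k-i$ nonconstant factors, all of norm at most $\sqrt{2Ld}$. Hence $\varphi$ has degree at most $2k$, and $\|\varphi\|_*\le L^{O(k)}d^{k/2}$.

Let $F^-=F-(1-\eta)\pi\varphi$. Given $G$, it arises from $F$ by shifting the standard Gaussian vector $(\Xi_l)_l$ by a vector of length at most $d\pi\|\varphi\|_*$. This length tends to zero by (\ref{eq:small}). Therefore
\begin{equation}\label{eq:CM}
\text{the laws of $(F^-,G)$ and $(F,G)$ differ by $o(1)$ in total variation.}
\end{equation}
In particular, with probability tending to one, both $\sup|F|$ and $\sup|F^-|$ are at most $\eta$. We work on this event.

\medskip\noindent\emph{Absorbing the remainder in a few signals.}
We have $(1-\eta)\chi Q\le(1+F^-)\ell$. With (\ref{eq:parts}), this gives
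\[
P_F(x)-P^A_{F^-}(x)\le\pi\int\{1+F^--(1-\eta)\chi c_0\}\,\phi_\sigma(x-u)\,dv .
\]
The expression in braces is at most $4\eta$ where $\chi\ge1-\eta$, and at most $2$ elsewhere. The inequality $\chi<1-\eta$ forces $t>\eta/k\gg(n+1)/d$, which by chi-square concentration has $dv$-probability at most $2e^{-cn}$. Also $P^A_{F^-}\ge\frac12\int\phi_\sigma(x-u)\,dv$. Hence, with $\pi'=8\eta\pi=\epsilon\pi$,
\[
P_F\le(1+\pi')P^A_{F^-}+r,\qquad\text{where } r\ge0\text{ and }\int r\le4e^{-cn}.
\]

Let $E=P^A_{F^-}-(1-\pi')P_F$. Then $E\ge-r$ and $\int E(z,w)\,dz=\pi'\int P_F(z,w)\,dz$. Given $F$, $G$ and the replicates, draw the $V_j$ independently with densities proportional to $E_+(\cdot,w_j)$, where $w_j=(W_j^{(1)},\dots,W_j^{(n)})$. Outside our event, put $V=0$. Use independent Bernoulli$(\pi')$ labels.

Given $F$ and the $v_j$, this is an instance of model (\ref{eq:model}) with proportion $\pi'$. So $P(\hat\pi>\epsilon\pi)\le\alpha+o(1)$ under the resulting mixture.

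On the other hand, given $(F,G)$, the observed vectors are i.i.d.\ with a density within $2\int E_-\le8e^{-cn}=o(1/p)$ of $P^A_{F^-}$ in $L^1$. By (\ref{eq:CM}), the law of all the data is then within $o(1)$, in total variation, of its law in the shift model averaged over the prior. The prior average of $P(\hat\pi>\epsilon\pi)$ in the shift model is therefore at most $\alpha+o(1)$. The prior puts mass $1-o(1)$ on matrices with $\max_{i\ne j}|\Sigma_{ij}|\le n^{-1/2}$, so one of these satisfies the same bound.

\subsection{Proof of Lemma~\ref{lem:poly}}

(a) Put $a=\sqrt{2k}$ and $t=(1+\delta)a$. For a polynomial $P$ of degree less than $k$, define
\[
Y(z)=P(z)\Big(\frac{z+\sqrt{z^2-a^2}}a\Big)^{-k}\exp\Big\{-\frac z2\big(z-\sqrt{z^2-a^2}\big)\Big\},
\]
where $\sqrt{z^2-a^2}\sim z$ at infinity. This function is analytic off $[-a,a]$ and vanishes at infinity. Its boundary values on the cut have modulus $|P(x)|e^{-x^2/2}$. For real $|x|>a$,
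\[
|P(x)|e^{-x^2/2}=|Y(x)|\exp\Big(-\int_a^{|x|}\sqrt{s^2-a^2}\,ds\Big).
\]
Cauchy's formula for $Y$ and the bound $\sqrt{s^2-a^2}\ge s-a$ give
\[
|P(x)|\phi(x)\le\frac{e^{-(|x|-a)^2/2}}{|x|-a}\int_{-a}^a|P|\phi,\qquad\text{so}\qquad\int_{|x|>t}|P|\phi\le e^{-ck}\int_{-a}^a|P|\phi .
\]
By the Hahn--Banach theorem, there is a function $w$ supported in $[-a,a]$, with $|w|\le e^{-ck}$, such that $f^0=1\{|x|>t\}-w$ is orthogonal to all these $P$. It satisfies $|f^0|\le1$ and $\|f^0\|_2\le e^{-ck}$.

Let $\varrho=1/(1+\delta)$ and $f(x)=\E f^0(\varrho x+\sqrt{1-\varrho^2}\,\xi)$, with $\xi$ standard normal. This multiplies the $l$th Hermite coefficient by $\varrho^l$. So orthogonality is preserved and $\|f\|_2+\|f'\|_2\le C\|f^0\|_2$. Differentiating the Gaussian kernel bounds $f'$ and $f''$. Finally, $|x|\ge(1+3\delta)a$ implies $\varrho|x|-t\ge ca$, so $f(x)\to1$ uniformly on this set.

(b) Let $k=2r$. Let $Q$ be the polynomial of degree less than $k$ that matches $\ell(z)=e^{az-a^2/2}$ and its derivative at the $r$ zeros of $\He_r$. The interpolation error is $\ell^{(k)}(\xi)\He_r(z)^2/k!$ for some real $\xi$, so $Q\le\ell$. The zeros lie in $[-2\sqrt r,2\sqrt r]$, so Newton's formula bounds the monomial coefficients of $Q$, and hence its Hermite coefficients, by $k^{Ck}$.

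Gauss quadrature with $r$ nodes is exact for $Q$, so $c_0=\int Q\phi$ is the quadrature value of $\ell$. Let $\mathcal J$ be the $r\times r$ Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{r-1}$. Then
\[
c_0=e^{-a^2/2}\sum_{j\ge0}\frac{a^{2j}}{(2j)!}(\mathcal J^{2j})_{00}.
\]
The entry $(\mathcal J^{2j})_{00}$ is a sum over nearest-neighbor paths from $0$ to $0$ in $\{0,\dots,r-1\}$, in which a step down from height $i$ has weight $i$. It thus counts the pairings of $2j$ ordered points in which fewer than $r$ pairs are open at any time \citep{Fla}. There are $(2j)!/(2^jj!)$ pairings in all.

It follows that $c_0$ has the following meaning. Place a Poisson$(a^2/2)$ number of intervals in $[0,1]$, with i.i.d.\ uniform endpoints. Then $c_0$ is the probability that no point is covered $r$ times. Divide $[0,1]$ into $s$ equal cells. The number of intervals meeting a given cell is Poisson, with mean at most
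\[
(a^2/2)(1/2+2/s)\le(1-\delta)^2(1+4/s)\,r\le(1-\delta)r
\]
for a sufficiently large fixed $s$. Chebyshev's inequality and a union bound over the cells give $c_0\to1$.

\end{document}
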